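# NEAR-OPTIMAL TIKHONOV PARAMETER CHOICE FROM TWO MEASUREMENTS WITH GAUSSIAN NOISE OF UNKNOWN COVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter choice method is given for discrete ill-posed problems of full column rank whose right-hand side has been measured twice. The two errors are independent draws from a centered Gaussian law with arbitrary unknown covariance, and nothing is assumed about the solution. The method compares the solution norm curves of the two measurements. With any prescribed probability, its error is at most $1+\eta$ times that of any Tikhonov solution with parameter between the extreme singular values, plus a remainder. The remainder is the largest directional standard deviation of that solution times $C(1+\ln\kappa)$, where $\kappa$ is the condition number and $C$ depends only on $\eta$ and the probability. For gradually decaying singular values, we also determine how closely any method can be guaranteed, with probability $0.9$, to approach the optimal root mean square error over this parameter range. The best factor has order $\kappa$ with one measurement and order $\ln\kappa/\ln\ln\kappa$ with two.

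**Key words.** discrete ill-posed problems, Tikhonov regularization, repeated measurements, oracle inequality.

**AMS subject classifications.** 65F22, 65J20, 62C20.

## 1. Introduction.

We consider the recovery of $x\in\mathbb R^n$ from two measurements

$$b_1=Ax+e_1,\qquad b_2=Ax+e_2. \tag{1.1}$$

The matrix $A\in\mathbb R^{m\times n}$ has singular values $\sigma_1\ge\dots\ge\sigma_n>0$, right singular vectors $v_i$, and condition number $\kappa=\sigma_1/\sigma_n$. Except in §7, $e_1$ and $e_2$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is an arbitrary unknown positive semidefinite matrix. We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

The Tikhonov solution for a right-hand side $b$ is

$$x_\lambda(b)=F_\lambda A^\dagger b,\qquad F_\lambda=\sum_{i=1}^n\frac{\sigma_i^2}{\sigma_i^2+\lambda^2}\,v_iv_i^T. \tag{1.2}$$

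Put $\bar b=(b_1+b_2)/2$, $\tilde b=(b_1-b_2)/2$, and $x_\lambda=x_\lambda(\bar b)$. The vectors

$$z=A^\dagger\bar b=x+\xi,\qquad d=A^\dagger\tilde b \tag{1.3}$$

are independent, and both $\xi$ and $d$ have law $N(0,\Gamma)$ with $\Gamma=\frac12A^\dagger\Sigma(A^\dagger)^T$. Define

$$B(\lambda)=\|(I-F_\lambda)x\|,\qquad V(\lambda)=\|F_\lambda\Gamma^{1/2}\|_F,\qquad w(\lambda)=\|F_\lambda\Gamma^{1/2}\|.$$

The root mean square error of $x_\lambda$ is $R(\lambda)=(B(\lambda)^2+V(\lambda)^2)^{1/2}$. Its minimum over $[\sigma_n,\sigma_1]$ is denoted by $R_*$. The number $w(\lambda)$ is the largest standard deviation of $x_\lambda$ in a single direction. Thus $w\le V\le R$, and $r=V^2/w^2$ is the effective rank of the propagated noise.

Our main result (Theorem 5.6) is a rule $\hat\lambda$, depending only on $A,b_1,b_2$ and two tolerances $\eta,\epsilon$, for which

$$\|x_{\hat\lambda}-x\|\le\min_{\sigma_n\le\lambda\le\sigma_1}\Big\{(1+\eta)\|x_\lambda-x\|+C_{\eta,\epsilon}(1+\ln\kappa)\,w(\lambda)\Big\} \tag{1.4}$$

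with probability at least $1-\epsilon$, for every $A$, $x$ and $\Sigma$. The bound also holds with $R(\lambda)$ in place of $\|x_\lambda-x\|$. Hence the error is always within a logarithmic factor of $R_*$, and it is at most $(1+2\eta)R_*$ when the effective rank at the optimum is large compared with $(1+\ln\kappa)^2$. No Picard condition, source condition or bound on the noise is needed. Lower bounds are proved in §6.

## 2. Motivation.

Wu [19] chooses $\lambda$ where the curve $(\ln(1/\lambda),\|x_\lambda(b)\|)$ is flattest, within the part of the curve that is insensitive to the noise. His benchmark is the parameter with the smallest actual error, as in (1.4). To locate the insensitive part, he suggests measuring the right-hand side twice and plotting the two curves together [19, §5.2]. His analysis treats the flatness step for a model problem and leaves this comparison unexamined.

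With one measurement, restrictions are unavoidable by Bakushinskii's veto [2]. Kindermann and Raik [11] study the slope functional that appears in [19] and prove convergence under Muckenhoupt-type conditions on the noise. Oracle inequalities with leading constant near one are known for white noise of known level [6] and of unknown level [8]. Spokoiny and Willrich [18] handle independent errors with unknown variances by presmoothing and a bootstrap.

Repeated measurements have been used in three ways.

- The balancing principle can be run with the propagated noise estimated by $\|x_\lambda(\tilde b)\|$; see [3].
- Harrach, Jahn and Potthast [9] and Jahn [10] allow unknown non-Gaussian noise and obtain convergence and rates as the number of measurements tends to infinity.
- Dalalyan and Salmon [7] prove sharp inequalities in expectation for weighted averages of estimators. They may estimate $\Sigma$ from two measurements, but they need a known bound on $\|\Sigma\|$.

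We know of no earlier bound like (1.4) for a fixed number of measurements and an unrestricted covariance. It turns out that Wu's comparison supplies what is needed: the gap between the two norm curves is an error bar whose validity does not depend on $\Sigma$.

## 3. The gap at work.

The following examples compare two ways of testing whether $x_\lambda$ is mere noise. They are not used in the proofs.

*Example 1.* Let $x=0$ and let $F_\lambda\Gamma F_\lambda$ have rank one. Then $\|x_\lambda(\bar b)\|/\|x_\lambda(\tilde b)\|$ is the modulus of a standard Cauchy variable. It exceeds $L$ with probability about $2/(\pi L)$. A test based on this ratio and applied at $N$ independent scales therefore needs a threshold of order $N$. It will then miss signals smaller than about $NV(\lambda)$, even if the noise happens to have high rank.

*Example 2.* Let $x=0$ and let $\Gamma\ne0$ be arbitrary. Put $U_j=x_\lambda(b_j)$. The law of $U_1+iU_2$ is invariant under multiplication by $e^{i\theta}$, so the complex number $(U_1+iU_2)^T(U_1+iU_2)$ has a uniformly distributed argument. Consequently

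$$\frac{2\langle U_1,U_2\rangle}{\|U_1\|^2-\|U_2\|^2}$$

is standard Cauchy for every covariance. (Other covariance-free Cauchy laws for two Gaussian vectors are given in [15].) The false alarm rate is that of Example 1. But the denominator, which is the gap between the squared norm curves, equals $4\langle x_\lambda(\bar b),x_\lambda(\tilde b)\rangle$. Given $\bar b$, its standard deviation is at most $4w(\lambda)\|x_\lambda\|$. The threshold now multiplies $w$ instead of $V$.

Lemma 5.1 extends this observation to nonzero $x$.

## 4. The two-curve method.

### 4.1. The method.

For $i\ge0$, define

$$h_i(\lambda;b)=\langle(I-F_\lambda)^ix_\lambda(b),x_\lambda(b)\rangle=\frac{(-\lambda^2)^i}{(i+1)!}\Big(\frac{\partial}{\partial(\lambda^2)}\Big)^i\|x_\lambda(b)\|^2 .$$

Here $h_0$ is the squared norm curve and $h_1$ is the slope function $H$ of [19, (8.6)]. Fix an integer $p\ge100$ and put $S=h_0+\dots+h_{p-1}$. Then

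$$S(\lambda;b)=\langle Q_\lambda A^\dagger b,A^\dagger b\rangle,\qquad Q_\lambda=F_\lambda-F_\lambda(I-F_\lambda)^p. \tag{4.1}$$

Fix a mesh $\lambda_1>\dots>\lambda_N>0$ and weights $0<L_1\le\dots\le L_N$. A subscript $k$ denotes evaluation at $\lambda_k$.

1. Compute the error indicator and the two gaps
$$
\begin{aligned}
T_k&=\|x_k\|^2-2S(\lambda_k;\bar b)+2S(\lambda_k;\tilde b),\\
G_k&=\tfrac14\big[S(\lambda_k;b_1)-S(\lambda_k;b_2)\big]=\langle Q_kz,d\rangle,\\
D_k&=\tfrac14\big[h_p(\lambda_k;b_1)-h_p(\lambda_k;b_2)\big]=\langle F_k^2(I-F_k)^pz,d\rangle .
\end{aligned}
$$
2. Compute the sensitivity penalty
$$P_k=\max_{j\le k}\Big\{2L_k|G_k-G_j|-\frac1p\|x_k-x_j\|^2\Big\}+pL_k|D_k|. \tag{4.2}$$
3. Take $\hat\lambda=\lambda_{\hat k}$, where $\hat k$ is the first minimizer of $T_k+P_k$.

The maximum in (4.2) is nonnegative, since $j=k$ is allowed.

With $F_k$ in place of $Q_k$, the indicator $T_k$ would be an unbiased estimate of $R_k^2-\|x\|^2$. It would, however, be too strongly affected by the smallest singular values. The matrix $Q_k$ damps them, since $Q_k\preceq pF_k^2$, and introduces a relative bias of order $1/p$.

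### 4.2. Practical considerations.

Given the singular value decomposition and the coefficients of the data, the method costs $O(nN^2)$ operations. We shall use the geometric meshes

$$\lambda_k^2=\sigma_1^2\,t^{1-k},\qquad 1\le k\le N=1+\lfloor2\ln\kappa/\ln t\rfloor,\qquad t>1. \tag{4.3}$$

The weights must satisfy

$$\sum_{k=1}^N\frac1{L_k}\le\frac{\epsilon}{26}. \tag{4.4}$$

Two choices are $L_k=26N/\epsilon$ and $L_k=52k^2/\epsilon$. The constants have been chosen for short proofs and are pessimistic. No numerical tests are reported here.

## 5. An analysis of the method.

We use four classical facts.

- *Anderson's inequality* [1]. If $\zeta$ is centered Gaussian and $\mathcal K$ is symmetric and convex, then $\mathbb P(\zeta+a\in\mathcal K)\le\mathbb P(\zeta\in\mathcal K)$ for all $a$.
- *Slepian's inequality* [17]. If two centered Gaussian vectors $X,X'$ have equal variances and $\mathbb EX_iX_j\ge\mathbb EX_i'X_j'$, then $\mathbb P(\exists j:X_j>c_j)\le\mathbb P(\exists j:X_j'>c_j)$ for all thresholds $c_j$.
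- *Poincaré's inequality.* A $w$-Lipschitz function of a standard Gaussian vector has variance at most $w^2$.
- *Line crossing.* For a standard Brownian motion $W$ and $a,u,w>0$, we have $\mathbb P(\exists s:wW_s>u+as)=e^{-2au/w^2}$.

### 5.1. Three probability estimates.

The first lemma is the main step. Its proof combines the Gaussian rotation of Maurey and Pisier [16] with a weak-type bound for logarithmic derivatives, of the kind found in [14].

**LEMMA 5.1.** *Let $Q$ be a fixed symmetric matrix, and put*

$$Y=\langle Qz,\xi\rangle-\langle Qd,d\rangle,\qquad G=\langle Qz,d\rangle .$$

*For every $x$, $\Gamma$ and $L>0$, we have $\mathbb P(|Y|>L|G|)\le16/(\pi L)$.*

*Proof.* Let $\xi_\theta=\xi\cos\theta+d\sin\theta$ and $d_\theta=-\xi\sin\theta+d\cos\theta$. For each $\theta$, the pair $(\xi_\theta,d_\theta)$ has the law of $(\xi,d)$. Put $g(\theta)=\langle Q(x+\xi_\theta),d_\theta\rangle$. Since $\xi_\theta'=d_\theta$ and $d_\theta'=-\xi_\theta$,

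$$g'(\theta)=\langle Qd_\theta,d_\theta\rangle-\langle Q(x+\xi_\theta),\xi_\theta\rangle .$$

Thus $(g(\theta),-g'(\theta))$ has the law of $(G,Y)$. By Fubini's theorem, it suffices to show for fixed $\xi,d$ that $|g'|>L|g|$ on at most a fraction $16/(\pi L)$ of $[0,2\pi]$.

This is clear if $g\equiv0$. Otherwise $g$ is a trigonometric polynomial of degree at most two, so $|g(\theta)|$ is a constant times at most four factors $|e^{i\theta}-\rho e^{i\varphi}|$ with $\rho\ge0$. Since $1+\rho^2\ge2\rho$,

$$\Big|\frac{\partial}{\partial\theta}\ln|e^{i\theta}-\rho e^{i\varphi}|\Big|=\frac{\rho|\sin(\theta-\varphi)|}{1+\rho^2-2\rho\cos(\theta-\varphi)}\le\frac12\Big|\cot\frac{\theta-\varphi}2\Big| .$$

If $|g'/g|>L$, one of these cotangents exceeds $L/2$ in modulus. Each does so on a fraction $\frac2\pi\arctan\frac2L\le\frac4{\pi L}$ of the interval. □

The second lemma says that, when the gap is small, the noise is unlikely to have a large component in a fixed direction.

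**LEMMA 5.2.** *Let $U\sim N(u,K)$ and $U'\sim N(0,K)$ be independent, and let $y$ be fixed. With probability at least $1-7/L$,*

$$|\langle y,U\rangle|\le\sqrt3\,\|y\|\max\Big\{2\|u\|,\sqrt{L|\langle U,U'\rangle|}\Big\}. \tag{5.1}$$

*Proof.* Append zero coordinates if the dimension is less than three. Choose orthonormal vectors $a_1,a_2,a_3$ whose span contains $y$, with $a_1,a_2$ eigenvectors for the two largest eigenvalues of $K$. The variables $U_i=\langle U,a_i\rangle$ are independent, with variances $k_1\ge k_2\ge k_3$ and means of modulus at most $\|u\|$. If (5.1) fails, then one of the events

$$\mathcal A_i=\{|U_i|>2\|u\|,\ U_i^2>L|\langle U,U'\rangle|\}$$

occurs. An event with $k_i=0$ is empty.

Given $U$, the variable $\langle U,U'\rangle$ is centered Gaussian with variance $s^2\ge k_1U_1^2+k_2U_2^2$. Hence

$$\mathbb P(\mathcal A_i)\le\frac{\sqrt{2/\pi}}{L}\,\mathbb E\Big[\frac{U_i^2}{s};\ |U_i|>2\|u\|\Big].$$

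On the event $|U_i|>2\|u\|$ we have $|U_i|\le2|U_i-\mathbb EU_i|$. For $i=1,2$, this gives $U_i^2/s\le2|U_i-\mathbb EU_i|/\sqrt{k_i}$, so $\mathbb P(\mathcal A_i)\le4/(\pi L)$.

For $i=3$, let $\zeta$ be standard Gaussian in $\mathbb R^2$. Anderson's inequality gives

$$\mathbb E(k_1U_1^2+k_2U_2^2)^{-1/2}\le k_2^{-1}\,\mathbb E\|\zeta\|^{-1}=k_2^{-1}\sqrt{\pi/2}.$$

By independence, $\mathbb P(\mathcal A_3)\le4k_3/(k_2L)\le4/L$. Finally, $8/\pi+4<7$. □

The third lemma is a form of the maximal inequality for ordered families; compare [12, 8].

**LEMMA 5.3.** *Let $y_1,\dots,y_k$ be fixed vectors with $\langle y_i,y_j\rangle\ge\min\{\|y_i\|^2,\|y_j\|^2\}$. Let $\zeta\sim N(0,K)$ with $\|K\|\le w^2$, and let $a,\tau>0$. With probability at least $1-2e^{-\tau}$,*

$$|\langle y_j,\zeta\rangle|\le a\|y_j\|^2+\frac{\tau w^2}{2a}\qquad\text{for all }j.$$

*Proof.* The inequalities define a symmetric convex set. By Anderson's inequality we may add an independent Gaussian vector to $\zeta$ and assume $K=w^2I$. The variables $\langle y_j,\zeta\rangle$ then have the same variances as $wW_{\|y_j\|^2}$, and covariances at least as large. Apply Slepian's inequality and the line crossing formula to each sign. □

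### 5.2. The error bounds.

Put $\ell_j=\|x_j-x\|$ and

$$Y_j=\langle Q_jz,\xi\rangle-\langle Q_jd,d\rangle,\qquad Z_j=\langle F_j(I-F_j)^pz,x\rangle .$$

By (4.1), $S(\lambda_j;\bar b)-S(\lambda_j;\tilde b)=\langle x_j,x\rangle-Z_j+Y_j$. Therefore

$$T_j=\ell_j^2-\|x\|^2-2Y_j+2Z_j. \tag{5.2}$$

From $x_j-x=F_j\xi-(I-F_j)x$ we also obtain

$$\|F_j\xi\|\le\ell_j+B_j,\qquad B_j\le\ell_j+\|F_j\xi\|. \tag{5.3}$$

The next lemma is deterministic.

**LEMMA 5.4.** *Let $\tau\ge1$, and let $k$ minimize the nonrandom quantity*

$$\Psi_j=(1+92/p)(R_j+L_jw_j)+7\sqrt\tau\,p^{3/2}L_jw_j .$$

*Put $\Delta=R_k+L_kw_k$. Suppose that, for all $j$,*

- (a) $|Y_j-Y_k|\le L_{\max\{j,k\}}|G_j-G_k|$,
- (b) $2|Z_j|\le14B_j^2/p+pL_j|D_j|$,
- (c) $|\ell_j-R_j|\le L_jw_j$,
- (d) $P_k\le2\Delta^2/p+12\tau p^3L_k^2w_k^2$.

*Then, for all $j$,*

$$\ell_{\hat k}\le(1+92/p)\min\{\ell_j,R_j\}+8\sqrt\tau\,p^{3/2}L_jw_j. \tag{5.4}$$

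*Proof.* Write $l=\hat k$. The inequality $T_l+P_l\le T_k+P_k$ and (5.2) give

$$\ell_l^2\le\ell_k^2+2(Y_l-Y_k)+2Z_k-2Z_l+P_k-P_l .$$

By (a) and (4.2),

$$2|Y_l-Y_k|+pL_k|D_k|+pL_l|D_l|\le P_k+P_l+\|x_l-x_k\|^2/p .$$

Together with (b), this yields

$$\ell_l^2\le\ell_k^2+2P_k+\big(\|x_l-x_k\|^2+14B_k^2+14B_l^2\big)/p. \tag{5.5}$$

We have $B_k\le\Delta$, and $\ell_k\le\Delta$ by (c). Hence $\|x_l-x_k\|^2\le2\ell_l^2+2\Delta^2$. If $l\ge k$, then $B_l\le B_k$. If $l<k$, then $\|F_l\xi\|\le\|F_k\xi\|$, and (5.3) gives $B_l\le\ell_l+2\Delta$. In both cases $B_l^2\le3\ell_l^2+6\Delta^2$. Substituting these bounds and (d) in (5.5), we find

$$(1-44/p)\,\ell_l^2\le(1+104/p)\Delta^2+24\tau p^3L_k^2w_k^2 .$$

For $p\ge100$ we have $(1-44/p)^{-1}\le1+79/p$, and so $\ell_l\le\Psi_k\le\Psi_j$. Finally, (c) gives $R_j\le\min\{\ell_j,R_j\}+L_jw_j$, which implies (5.4). □

**THEOREM 5.5.** *Let $0<\epsilon<1$ and let the weights satisfy (4.4). For every $A$, $x$, $\Sigma$ and every mesh, with probability at least $1-\epsilon$, both (c) and*

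$$\|x_{\hat\lambda}-x\|\le(1+92/p)\min\{\|x_j-x\|,R_j\}+8p^{3/2}\sqrt{\ln(8/\epsilon)}\,L_jw_j \tag{5.6}$$

*hold for all $j$.*

*Proof.* We verify (a)–(d) with $\tau=\ln(8/\epsilon)$.

(a) Apply Lemma 5.1 with $Q=Q_j-Q_k$. The failure probability for index $j$ is at most $16/(\pi L_j)$.

(b) Let $\Phi=F_j(I-F_j)^{p/2}$. Apply Lemma 5.2 with $U=\Phi z$, $U'=\Phi d$ and $y=(I-F_j)^{p/2}x$. Then $\langle y,U\rangle=Z_j$, $\langle U,U'\rangle=D_j$, and $\|y\|\le B_j$. Since $f(1-f)^{p/2-1}\le2/p$ on $[0,1]$, we have $\|u\|\le2B_j/p$. Outside an event of probability $7/L_j$,

$$2|Z_j|\le2\sqrt3\,B_j\max\Big\{4B_j/p,\sqrt{L_j|D_j|}\Big\}\le14B_j^2/p+pL_j|D_j| .$$

(c) The error $\ell_j$ is a $w_j$-Lipschitz function of a standard Gaussian vector, and $\mathbb E\ell_j^2=R_j^2$. Hence

$$\mathbb E(\ell_j-R_j)^2=2R_j(R_j-\mathbb E\ell_j)\le2\operatorname{Var}\ell_j\le2w_j^2. \tag{5.7}$$

The failure probability is at most $2/L_j^2$.

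(d) The function $q(f)=f-f(1-f)^p$ satisfies $0\le q'(f)\le2pf$ on $[0,1]$. For $j\le k$, it follows that

$$0\preceq F_k^{-1}(Q_k-Q_j)\preceq2p(F_k-F_j). \tag{5.8}$$

Put $y_j=F_k^{-1}(Q_k-Q_j)z$. Then $G_k-G_j=\langle y_j,F_kd\rangle$ and $\|y_j\|\le2p\|x_k-x_j\|$. The matrices in (5.8) are diagonal in the basis $(v_i)$ and decrease with $j$, so the $y_j$ satisfy the hypothesis of Lemma 5.3. Condition on $z$, and apply that lemma with $\zeta=F_kd$ and $a=1/(8p^3L_k)$. Outside an event of probability $2e^{-\tau}$, the maximum in (4.2) is at most $8\tau p^3L_k^2w_k^2$.

Next, $D_k=\langle y,F_kd\rangle$ with $y=(I-F_k)^px_k$. Under (c), the first inequality in (5.3) gives $\|y\|\le B_k+\|F_k\xi\|\le3\Delta$. Apply Lemma 5.3 to this single vector with $a=1/(8p^2L_k)$. Outside a further event of probability $2e^{-\tau}$,

$$pL_k|D_k|\le9\Delta^2/(8p)+4\tau p^3L_k^2w_k^2 .$$

This proves (d).

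The total failure probability is at most $13\sum_jL_j^{-1}+4e^{-\tau}\le\epsilon$. Lemma 5.4 completes the proof. □

*Remark.* The proof uses only that the $F_k$ are diagonal in one orthonormal basis, with entries in $[0,1]$ that do not decrease with $k$. If $F_k$ is singular, its pseudoinverse is used in (5.8). With $Q_k$ defined by (4.1), Theorem 5.5 therefore also covers truncated SVD, iterated Tikhonov regularization, and Landweber iteration with step at most $\sigma_1^{-2}$.

**THEOREM 5.6.** *Let $0<\eta,\epsilon<1$ and $p=\lceil100/\eta\rceil$. Use the mesh (4.3) with $t=1+1/p$, and take $L_k=26N/\epsilon$. For every $A$, $x$ and $\Sigma$, with probability at least $1-\epsilon$,*

$$\|x_{\hat\lambda}-x\|\le(1+\eta)\min\{\|x_\lambda-x\|,R(\lambda)\}+\frac{C\sqrt{\ln(8/\epsilon)}}{\eta^{5/2}\,\epsilon}(1+\ln\kappa)\,w(\lambda) \tag{5.9}$$

*for all $\lambda\in[\sigma_n,\sigma_1]$. With $L_k=52k^2/\epsilon$, the same holds with $\eta^{-1}(1+\ln(\sigma_1/\lambda))^2$ in place of $1+\ln\kappa$.*

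*Proof.* Choose $j$ with $\lambda^2\le\lambda_j^2\le t\lambda^2$. Comparing filter factors gives

$$R_j\le tR(\lambda),\qquad w_j\le w(\lambda). \tag{5.10}$$

Moreover, $0\preceq F_\lambda-F_j\preceq F_j/p$ and $F_\lambda-F_j\preceq(I-F_j)/p$. On the event of Theorem 5.5, it follows from (5.3) and (c) that

$$\|x_\lambda-x_j\|\le(B_j+\|F_j\xi\|)/p\le3(R_j+L_jw_j)/p .$$

Using (c) again, we get $\|x_\lambda-x\|\ge(1-3/p)R_j-2L_jw_j$. Insert either this bound on $R_j$ or (5.10) into (5.6). In both cases the leading constant is at most $1+100/p$. Finally, $N\le1+2(p+1)\ln\kappa$ and $j\le1+2(p+1)\ln(\sigma_1/\lambda)$. □

**COROLLARY 5.7.** *Suppose $c_1i^{-a}\le\sigma_i\le c_2i^{-a}$ with $a>0$, and $\delta^2I\preceq\Sigma\preceq c_3\delta^2I$. Let $\lambda_*$ minimize $R$ on $[\sigma_n,\sigma_1]$. With the second choice of weights in Theorem 5.6, with probability at least $1-\epsilon$,*

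$$\|x_{\hat\lambda}-x\|\le\Big[1+\eta+C'\lambda_*^{1/(2a)}\big(1+\ln(\sigma_1/\lambda_*)\big)^2\Big]R_* .$$

*Here $C'$ depends only on $\eta,\epsilon,a,c_1,c_2,c_3$.*

*Proof.* For $\lambda\in[\sigma_n,\sigma_1]$, the number of singular values $\sigma_i\ge\lambda$ is at least a constant times $\lambda^{-1/a}$. Thus $V(\lambda)^2\ge\frac{\delta^2}8\sum_{\sigma_i\ge\lambda}\sigma_i^{-2}\ge c'\delta^2\lambda^{-2-1/a}$, with $c'$ depending on $a,c_1,c_2$. Also $w(\lambda)^2\le c_3\delta^2/(8\lambda^2)$. Apply Theorem 5.6 at $\lambda_*$. □

For such problems the factor tends to $1+\eta$ as $\lambda_*\to0$, uniformly in $n$ and $x$, although the method is told nothing about $\Sigma$.

## 6. Limits of parameter choice.

In this section, an estimator is any measurable function of the data, not necessarily a Tikhonov solution. Every positive semidefinite $\Gamma$ arises from $\Sigma=2A\Gamma A^T$, and the data are then equivalent to $(z,d)$. As in Lepskii's lower bound [13], the proofs hide a signal at one of many scales.

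### 6.1. Arbitrary estimators.

**THEOREM 6.1.** *Let $0<\epsilon\le0.1$ and $2\le t\le M/(7\epsilon)$. Suppose $A$ has singular values $\rho_0,\dots,\rho_M$ with $\rho_j\le\rho_{j-1}/t^2$. Put $\lambda^{(0)}=\rho_0$ and $\lambda^{(j)}=\rho_j/\sqrt t$ for $j\ge1$. For every estimator $\hat x$ there are $x$ and $\Sigma$ such that*

$$\mathbb P\Big(\|\hat x-x\|>\frac t8\min_jR(\lambda^{(j)})\Big)>\epsilon .$$

*Proof.* Suppose not, and let $\mathcal A=\{\|\hat x\|>t/8\}$. Let $v^{(j)}$ be a right singular vector for $\rho_j$.

Let $\mathbb P_0$ be the law of the data for $x=0$ and $\Gamma=\sum_{j=1}^Mt^{2j}v^{(j)}v^{(j)T}$. Then $R(\lambda^{(0)})^2\le\sum_{j\ge1}t^{-6j}\le1$, so $\mathbb P_0(\mathcal A)\le\epsilon$.

For $1\le k\le M$, take instead $x=\vartheta t^kv^{(k)}$, and lower the $k$th variance in $\Gamma$ to $t^{2k-2}$. At $\lambda^{(k)}$, the bias is at most $|\vartheta|t^{k-1}$, and the filter factor for $\rho_j$ with $j>k$ is at most $t^{1-4(j-k)}$. Hence

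$$R(\lambda^{(k)})^2\le\vartheta^2t^{2k-2}+\sum_{j<k}t^{2j}+t^{2k-2}+\sum_{j>k}t^{2-8(j-k)+2j}\le(\vartheta^2+3)t^{2k-2}.$$

If $|\vartheta|\ge1/2$, then $R(\lambda^{(k)})\le4\|x\|/t$. With probability at least $0.9$ we then have $\|\hat x-x\|\le\|x\|/2$, so that $\|\hat x\|\ge t/4$ and $\mathcal A$ occurs.

Now draw $\vartheta$ from $N(0,1-t^{-2})$, and call the resulting law of the data $\mathbb P_k$. The event $|\vartheta|\ge1/2$ has probability above $0.56$, so $\mathbb P_k(\mathcal A)\ge1/2$. Under $\mathbb P_k$, the vector $z$ has the same law as under $\mathbb P_0$ and is independent of $d$. The density of $\mathbb P_k$ with respect to $\mathbb P_0$ is therefore

$$\phi_k=t\exp\big(-(t^2-1)u_k^2/2\big),\qquad u_k=t^{-k}\langle d,v^{(k)}\rangle .$$

Under $\mathbb P_0$, the $\phi_k$ are independent with mean one, and $\mathbb E_0\phi_k^2=t^2/\sqrt{2t^2-1}\le t$. Let $\bar\phi$ be their average. The Cauchy–Schwarz inequality gives

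$$\tfrac14\le\big(\mathbb E_0[\bar\phi;\mathcal A]\big)^2\le\mathbb P_0(\mathcal A)\,(1+t/M)\le\epsilon+\tfrac17<\tfrac14,$$

a contradiction. □

Take $M=N-1\ge2$ and $t=M/(7\epsilon)$. Since $w\le R$, the factor $N/\epsilon$ obtained from (5.6) with equal weights cannot be improved in order for general matrices and meshes, whatever fixed leading constant is allowed.

For $\mu=1,2$, let $\Lambda_\mu(A)$ be the infimum of all $\Lambda$ for which some estimator based on $\mu$ measurements satisfies

$$\mathbb P(\|\hat x-x\|\le\Lambda R_*)\ge0.9\qquad\text{for all }x\text{ and }\Sigma .$$

For $\mu=1$, the quantities $\Gamma$, $R$ and $R_*$ are formed with $b_1$ in place of $\bar b$.

**THEOREM 6.2.** *Suppose $\sigma_{i+1}\ge\sigma_i/\gamma$ for all $i$, and let $\kappa$ be sufficiently large in terms of $\gamma$. Then*

$$\frac{\kappa}{4\gamma}\le\Lambda_1(A)\le4\kappa,\qquad\frac{\ln\kappa}{32\ln\ln\kappa}\le\Lambda_2(A)\le C\,\frac{\ln\kappa}{\ln\ln\kappa}.$$

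*The upper bound for $\Lambda_2$ is attained by the two-curve method on a coarse mesh.*

*Proof.* For the upper bound on $\Lambda_2$, take $p=100$, $\epsilon=0.1$, equal weights, and the mesh (4.3) with $t=\ln\kappa/\ln\ln\kappa$. Since $\ln t\ge\frac12\ln\ln\kappa$, we have $N\le1+4t$. The bounds (5.10) hold for any $t>1$. With (5.6), they give an error of at most $(2t+CN)R_*$.

For the lower bound, take $t=\ln\kappa/(4\ln\ln\kappa)$ and $M=\lceil t\rceil$. Let $\rho_0=\sigma_1$, and let $\rho_j$ be the largest singular value not exceeding $\rho_{j-1}/t^2$. Then $\rho_j\ge\rho_{j-1}/(\gamma t^2)$. For large $\kappa$ we have $(\gamma t^2)^{M+1}\le\kappa$, so all the $\rho_j$ exist and all $\lambda^{(j)}$ lie in $[\sigma_n,\sigma_1]$. Apply Theorem 6.1 with $\epsilon=0.1$.

For $\Lambda_1$, a comparison of filter factors gives $R(\sqrt{\sigma_1\sigma_n})\le\kappa R_*$. Markov's inequality yields the upper bound.

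The lower bound is a quantitative form of Bakushinskii's argument. Choose a singular value $\rho$ with $\gamma^{-1}\le\rho^2/(\sigma_1\sigma_n)\le\gamma$, and let $v$ be its right singular vector. If $x=0$ and $\Gamma=vv^T$, then $R_*\le R(\sigma_1)\le\gamma/\kappa$. If $x=\vartheta v$ and $\Gamma=0$, then $R_*\le R(\sigma_n)\le|\vartheta|\gamma/\kappa$. For $\vartheta\sim N(0,1)$, the two situations give the same law of $b_1$. An estimator achieving the factor $\kappa/(4\gamma)$ would have $\|\hat x\|\le1/4$ with probability at least $0.9$ in the first situation. In the second, it would have $\|\hat x\|\ge3/8$ with probability at least $0.9\,\mathbb P(|\vartheta|\ge1/2)>0.5$. This is impossible. □

### 6.2. Rules that ignore the gap.

Call $\hat\lambda$ a *sum–difference rule* if, for data in the range of $A$, it depends only on the curves $\lambda\mapsto\|x_\lambda(\bar b)\|$ and $\lambda\mapsto\|x_\lambda(\tilde b)\|$. These curves carry the same information as the norms of the projections of $z$ and $d$ on the eigenspaces of $A^TA$. We call these norms the *reduced data*.

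The class contains the discrepancy principle with noise estimate $\|\tilde b\|$, the balancing principle with noise estimate $\|x_\lambda(\tilde b)\|$, and symmetric cross-validation between $b_1$ and $b_2$.

**THEOREM 6.3.** *There is an absolute constant $c>0$ with the following property. Let $16\le t\le cM$ and $\beta\ge t$. Suppose $A$ has singular values $\rho_0,\dots,\rho_M$ with $\rho_j\le\rho_{j-1}/\beta^2$, each of multiplicity at least $\beta^2$. Define $\lambda^{(j)}$ as in Theorem 6.1. For every sum–difference rule there are $x$ and $\Sigma$ such that*

$$\mathbb P\Big(\|x_{\hat\lambda}-x\|>c\min_j\big\{tR(\lambda^{(j)})+\beta w(\lambda^{(j)})\big\}\Big)>0.1 .$$

*Proof.* Suppose not. The event $\mathcal A=\{\|x_{\hat\lambda}\|\ge\beta/2\}$ depends only on the reduced data. Let $\mathbb P_0$ correspond to $x=0$ and $\Gamma=\sum_{j=1}^M\beta^{2j}v^{(j)}v^{(j)T}$. As before, $w(\lambda^{(0)})\le R(\lambda^{(0)})\le1$, so $\mathbb P_0(\mathcal A)\le0.1$ if $c<1/4$.

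Let $\Pi$ project on the eigenspace for $\rho_k$, which has dimension $n_k\ge\beta^2$. For $\vartheta,\varsigma\in[1,2]$, take $x=\vartheta\beta^kv^{(k)}$ and replace the $k$th term of $\Gamma$ by $(\varsigma\beta^k/t)^2\Pi/n_k$. The filter bounds used in Theorem 6.1, with $\beta$ now giving the spacing, yield

$$R(\lambda^{(k)})\le C\beta^k/t,\qquad w(\lambda^{(k)})\le\beta^{k-1}.$$

For small $c$, the error is then at most $\|x\|/2$ with probability at least $0.9$, and in that case $\mathcal A$ occurs.

Draw $\vartheta$ and $\varsigma$ independently and uniformly from $[1,2]$. The reduced data for this eigenspace are equivalent to

$$(X_1,X_2)=\beta^{-k}\big(\|\Pi z\|,\,t\|\Pi d\|\big)=\big(\|\vartheta v^{(k)}+\varsigma g/t\|,\ \varsigma\|g'\|\big),$$

where $g,g'$ are independent $N(0,\Pi/n_k)$ vectors. By Chebyshev's inequality, the event $\Omega=\{\|g\|,\|g'\|\in[\frac12,2]\}$ has probability at least $0.9$.

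For fixed $g,g'$ in $\Omega$, the map $(\vartheta,\varsigma)\mapsto(X_1,X_2)$ is triangular, with $\partial X_1/\partial\vartheta\ge1/2$ and $\partial X_2/\partial\varsigma\ge1/2$. Its values lie in $[0,3]\times[0,4]$. Hence the law of $(X_1,X_2)$ restricted to $\Omega$ is supported in this rectangle and has density at most $4$. Under $\mathbb P_0$, the density of $(X_1,X_2)$ on the rectangle is at least $1/(Ct)$.

The restricted law of the reduced data thus has a density $\phi_k\le Ct$ with respect to $\mathbb P_0$, depending only on the $k$th eigenspace. Under $\mathbb P_0$, the $\phi_k$ are independent, with $\mathbb E_0\phi_k\le1$ and $\mathbb E_0[\phi_k;\mathcal A]\ge0.8$. The Cauchy–Schwarz inequality gives $0.64\le0.1(1+Ct/M)$, which is false for small $c$. □

To see the consequence, fix an integer $s\ge1$, and take $\beta=M^{s+1}$ and $t=cM$. Let the singular values be $\beta^{-2j}$ for $0\le j\le M+1$, each with multiplicity $\beta^2$. For large $M$ we have $(\ln\kappa)^s\le c\beta$. Suppose that a sum–difference rule satisfies

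$$\|x_{\hat\lambda}-x\|\le\min_{\sigma_n\le\lambda\le\sigma_1}\{C_0R(\lambda)+(\ln\kappa)^sw(\lambda)\}$$

with probability $0.9$ for all $x$ and $\Sigma$. Then $C_0\ge c_s\ln\kappa/\ln\ln\kappa$, where $c_s>0$ depends only on $s$. On the same matrices, the two-curve method has leading constant $1+\eta$.

## 7. Non-Gaussian perturbations.

The method also tolerates some non-Gaussian errors, at the cost of a higher power of $N$. Suppose $e_i=\Xi\omega^{(i)}$, where $\Xi$ is an arbitrary unknown matrix. The vectors $\omega^{(1)},\omega^{(2)}$ are independent and identically distributed, and their components are independent and log-concave, with mean zero and variance one. Linear mixtures of uniform or Laplace errors are examples. We keep the notation of §1 with $\Sigma=\Xi\Xi^T$.

Two published facts are needed. First, a polynomial $G$ of degree at most two in a log-concave vector, with $\mathbb EG^2>0$, satisfies $\mathbb P(|G|\le u(\mathbb EG^2)^{1/2})\le C\sqrt u$ [5]. Second, each component above satisfies Poincaré's inequality with constant $12$ [4], and hence so does their product law.

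**THEOREM 7.1.** *Under these assumptions, let all weights equal $L=(C_1N/\epsilon)^3$, where $C_1$ is a sufficiently large absolute constant. With probability at least $1-\epsilon$, for all $j$,*

$$\|x_{\hat\lambda}-x\|\le(1+92/p)\min\{\|x_j-x\|,R_j\}+Cp^{3/2}(N/\epsilon)^{7/2}w_j .$$

*Proof.* Put $\nu=C_1N/\epsilon$. We verify the hypotheses of Lemma 5.4 with $\tau=C\nu$, discarding $O(N)$ events of probability $O(1/\nu)$ each.

For symmetric $Q$, define $Y$ and $G$ as in Lemma 5.1, and put

$$s(Q)^2=\|\Gamma^{1/2}Qx\|^2+\|\Gamma^{1/2}Q\Gamma^{1/2}\|_F^2 .$$

With $\Theta=A^\dagger\Xi$, we have $Y=\langle Qx,\xi\rangle+\langle Q\Theta\omega^{(1)},\Theta\omega^{(2)}\rangle$, so $\mathbb EY^2\le4s(Q)^2$. Also $4G=f(\omega^{(1)})-f(\omega^{(2)})$, where $f(\omega)=\langle a,\omega\rangle+\langle K\omega,\omega\rangle$, $a=2\Theta^TQx$ and $K=\Theta^TQ\Theta$. By independence,

$$\operatorname{Var}f=\sum_i\operatorname{Var}(a_i\omega_i+K_{ii}\omega_i^2)+2\sum_{i\ne j}K_{ij}^2 .$$

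A standardized log-concave law has uniformly bounded density and fourth moment. Each variance in the first sum is therefore comparable to $a_i^2+K_{ii}^2$, and $\mathbb EG^2$ is comparable to $s(Q)^2$. By Chebyshev's inequality and [5], outside an event of probability $C/\nu$,

$$|Y|\le\sqrt\nu\,s(Q),\qquad\nu^{-2}s(Q)\le|G|\le\sqrt\nu\,s(Q). \tag{7.1}$$

Taking $Q=Q_j-Q_k$ proves (a).

For (b), use $\Phi,U,u,y$ from the proof of Theorem 5.5. By (7.1), $\|\Phi\Gamma\Phi\|\le s(\Phi^2)\le\nu^2|D_j|$. Chebyshev's inequality then gives $|\langle y,U\rangle|\le\|y\|(\|u\|+\sqrt{L|D_j|})$. This implies (5.1), and hence (b).

Condition (c) follows from (5.7), with $24$ in place of the last constant $2$.

For (d), let $j\le k$ and $\mu_j^2=\mathbb E\|x_k-x_j\|^2$. By (5.8), $s(Q_k-Q_j)\le2pw_k\mu_j$. The argument for (c) gives $\mu_j\le\|x_k-x_j\|+\sqrt\nu\,w_k$. Thus (7.1) yields

$$2L|G_k-G_j|-\|x_k-x_j\|^2/p\le C\nu p^3L^2w_k^2 .$$

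Finally, $s(F_k^2(I-F_k)^p)\le w_kR_k$, so $pL|D_k|\le R_k^2/p+C\nu p^3L^2w_k^2$. Lemma 5.4 now applies. □

## 8. Conclusions.

For Gaussian noise of arbitrary unknown covariance, two measurements suffice to choose the Tikhonov parameter with the guarantee (1.4). The comparison of norm curves suggested in [19] is what makes this possible: no rule restricted to the curves of the sum and the difference has such a guarantee for all matrices. When the singular values decay gradually, the second measurement reduces the best worst-case factor from order $\kappa$ to order $\ln\kappa/\ln\ln\kappa$.

The bounds hold in probability, and no claim is made about the mean square error of $x_{\hat\lambda}$. The leading constant $1+\eta$ and the optimal worst-case factor are obtained on different meshes. Accordingly, a factor $\ln\ln\kappa$ separates the remainder in (5.9) from the lower bound of Theorem 6.2. Closing this gap, and finding values of $p$ and $L_k$ that work well in computation, remain open.
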